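# Penalty Parameter Bounds Characterize the Preconditioned Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty parameters at which the Lasso recovers a signed support form an interval. Wauthier, Jojic and Jordan compare Preconditioned Lasso algorithms through the endpoints of this interval, and suggest treating other penalized likelihoods in the same way. We ask which convex losses have such an interval at all. The answer is that, up to rescaling, only the Preconditioned Lasso does. For logistic regression the failure is as severe as possible: its paths on orthogonal designs approximate the path of any convex loss, signed supports included. The failure also occurs in standard models. With a Gaussian design and contaminated Gaussian noise, the Huberized Lasso can recover the signed support, lose it, and recover it again as the penalty grows.

## 1 Introduction

Many variable selection methods add an $\ell_1$ penalty to a convex loss $F:\mathbb R^n\to\mathbb R$. For an $n\times p$ design $X$ and $\lambda>0$, their solution set is

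$$\hat B(\lambda)=\operatorname{argmin}_{\beta\in\mathbb R^p}\;F(X\beta)+\lambda\|\beta\|_1. \tag{1}$$

We absorb the response $y$ into $F$ and assume throughout that $F$ is bounded below. The penalties that produce a sign vector $s$ form its *recovery set*

$$\Lambda(s)=\{\lambda>0:\ \operatorname{sgn}(\beta)=s\text{ for some }\beta\in\hat B(\lambda)\}.$$

The case of most interest is $s=\operatorname{sgn}(\beta^*)$, where $\beta^*$ is the true parameter.

Wauthier, Jojic and Jordan [15] describe the recovery set of the Lasso by two bounds $\lambda_l,\lambda_u$. They use the ratio $\lambda_u/\lambda_l$ to compare algorithms that precondition the data [3, 5, 10], without tuning any of them. Their paper closes by proposing an extension to other penalized likelihoods. Such an extension presupposes that two numbers describe the recovery set. We say that $F$ has the *interval property* if every $\Lambda(s)$ is an interval, possibly empty, for every design. Which losses have it?

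To our knowledge this question has not been studied. For squared error the property is well known, and it underlies Mairal and Yu's bound on the length of the Lasso path [8]. Work on other losses [2, 11, 12] gives penalties that suffice for recovery, or asymptotic conditions, but does not describe the whole recovery set. The closest structural result is that of Rosset and Zhu [13], who show that piecewise quadratic losses have piecewise linear paths. That class includes Huber's loss, which we will see lacks the interval property.

We make four contributions: (1) A smooth loss has the interval property if and only if its solutions are rescaled Preconditioned Lasso solutions, visited in the same order; (2) A convex function of the residual, smooth or not, has the property for all responses if and only if it is a function of a preconditioned sum of squares; (3) We determine exactly which curves are limits of logistic Lasso paths; (4) We exhibit disconnected recovery sets on standard Gaussian designs with $n\asymp k\log(p-k)$, where $k$ is the sparsity.

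Section 2 lists the losses we consider, and Section 3 develops a test for the interval property. Section 4 gives the two characterizations and Section 5 treats generative models. Complete proofs are in the supplementary material.

## 2 Penalized Likelihood Algorithms

**Preconditioned Lasso.** Given a matrix $P$, the Lasso is run on $PX$ and $Py$. This is Eq. (1) with $F(\theta)=\frac12\|P(y-\theta)\|_2^2$.

**Generalized linear models.** Here $F(\theta)=\sum_i[\psi(\theta_i)-y_i\theta_i]$, where $\psi$ is the cumulant generating function of a nondegenerate distribution. We assume that $\psi$ is finite on $\mathbb R$, as it is for Gaussian, logistic and Poisson regression.

**Residual losses.** Here $F(\theta)=\rho(y-\theta)$ for a convex $\rho\ge0$. Examples are the square-root Lasso and quantile regression. Another is the Huberized Lasso [13], where $\rho(r)=\sum_i\rho_0(r_i)$ and $\rho_0'$ is $\phi_H(x)=\max(-1,\min(1,x))$.

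## 3 Interval Framework

### 3.1 Conditions for signed support recovery

A vector $\beta$ with signs $s$ solves Eq. (1) if and only if some $g\in-\partial F(X\beta)$ satisfies

$$X_j^\top g=\lambda s_j\ \text{ if }s_j\ne0,\qquad |X_j^\top g|\le\lambda\ \text{ if }s_j=0. \tag{2}$$

For the Preconditioned Lasso, $g$ is affine in $\beta$. The pairs $(\beta,\lambda)$ with signs $s$ that satisfy Eq. (2) then form a convex set, which proves the interval property.

### 3.2 A two-column test

For the converse we pair one relevant column $u$ with a decoy $u+\epsilon v$. The decoy stays out of the model as long as $v^\top g\le0$, so it detects any bending of the gradient. We say that $F$ *passes the two-column test* if $\Lambda((1,0))$ is an interval for every design with $p=2$.

**Lemma 1.** *Suppose that $F$ passes the two-column test. Let $u,v\in\mathbb R^n$, let $0<t_1<t_2<t_3$, and let $g_i\in-\partial F(t_iu)$ for $i=1,3$. If $u^\top g_3>0$, $v^\top g_1\le0$ and $v^\top g_3\le0$, then some $g_2\in-\partial F(t_2u)$ has $v^\top g_2\le0$.*

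## 4 General Characterizations

**Consequences for smooth losses.** Our first result concerns a single fixed response. It makes no assumption about how the response enters the loss.

**Theorem 1.** *Let $n\ge2$. Suppose that $F$ is strictly convex and differentiable, and twice differentiable at $0$ with $H=\nabla^2F(0)\succ0$. Let $\bar B$ denote the solution set of the Preconditioned Lasso with $P=H^{1/2}$ and response $-H^{-1}\nabla F(0)$. The following are equivalent.*

*(a) $F$ has the interval property.*

*(b) $F$ passes the two-column test.*

*(c) For every $X$ there are positive functions $c$ and $f$, with $f$ nondecreasing, such that*

$$\hat B(\lambda)=c(\lambda)\,\bar B(f(\lambda))\qquad\text{for all }\lambda>0.$$

The idea of the proof is that Lemma 1 forces the normalized gradient to move along a straight line as $\theta$ moves along a ray. That line is determined by the first two derivatives of $F$ at the origin. So the quadratic approximation of $F$ at $0$ determines every signed support on the path.

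**Corollary 1.** *Consider a generalized linear model with $n\ge3$, and any response for which $F$ is bounded below and $\nabla F(0)\ne0$. The interval property holds if and only if the family is Gaussian.*

**Consequences for residual losses.** Robust losses often have kinks or flat pieces. If the response is allowed to vary, we need neither smoothness nor strict convexity.

**Theorem 2.** *Let $\rho:\mathbb R^n\to[0,\infty)$ be convex, and suppose that its zero set is a linear subspace of codimension at least $3$. The following are equivalent.*

*(a) $\rho(y-\cdot)$ has the interval property for every $y$.*

*(b) $\rho(y-\cdot)$ passes the two-column test for every $y$.*

*(c) $\rho(r)=h(\|Pr\|_2)$ for a matrix $P$ and a strictly increasing function $h$.*

To prove this we minimize $\rho$ along all lines in a given direction. Lemma 1 shows that the minimizers include a hyperplane. The Blaschke–Kakutani characterization of ellipsoids [4, 6] then produces $P$.

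**Remarks.** The scale factor in Theorem 1 is needed. For $F(\theta)=\frac12\|\theta\|_2^2+\frac14\|\theta\|_2^4-y^\top\theta$, the solutions are Lasso solutions divided by $1+\|X\hat\beta\|_2^2$. Theorem 2 includes the square-root Lasso and excludes the Huber and quantile losses. In both theorems, a loss with the interval property can recover a signed support only if the associated Preconditioned Lasso recovers it.

## 5 Model-Based Results

The two-column test uses nearly collinear columns. We now show that recovery sets also break up on orthogonal and Gaussian designs, with probability tending to one.

### 5.1 Admissible curves

We index paths by their $\ell_1$ norm. Call a continuous curve $b:[0,1]\to\mathbb R^p$ with $\|b(t)\|_1=t$ *admissible* if, for each $t$, the point $b(t)$ has the smallest $\ell_1$ norm in the convex hull of $b([t,1])$.

Every continuous curve of solutions of Eq. (1) is admissible. Indeed, later solutions have no larger loss than $b(t)$, so neither do their convex combinations. A combination of smaller norm would contradict the optimality of $b(t)$. Uniform limits of admissible curves are also admissible.

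### 5.2 Logistic regression

This condition, which holds for every convex loss, is the only constraint on logistic paths.

**Theorem 3.** *Let $b$ be admissible and $\epsilon_0>0$. Let $J\subset(0,1)$ be a nonempty compact set such that $\operatorname{sgn}(b)$ is constant near each point of $J$. There is a design with $X^\top X\propto I$ for which the following holds. Repeat each row $N$ times and draw the responses from the logistic model with $\beta^*=b(1)$. Then, with probability tending to one as $N\to\infty$:*

*(a) The logistic Lasso path contains solutions of every norm in $[0,1-\epsilon_0]$.*

*(b) Every solution $\hat\beta$ with $t=\|\hat\beta\|_1\le1$ satisfies $\|\hat\beta-b(t)\|_\infty\le\epsilon_0$.*

*(c) If moreover $t\in J$, then $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(b(t))$.*

For an example, let $e:[0,1]\to\mathbb R^{p-1}$ be $\frac12$-Lipschitz in $\ell_1$ with $e(0)=0$, and put $b(t)=(t-\|e(t)\|_1,\,e(t))$. For $z=(1,\operatorname{sgn}(e(t)))$ and $t'\ge t$,

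$$z^\top b(t')\ge t'-2\|e(t')-e(t)\|_1\ge t,$$

so $b$ is admissible. The last $p-1$ coefficients can therefore run through any finite sequence of sign patterns. In particular, the recovery set of $\beta^*=(1,0)$ can have arbitrarily many components.

The proof encodes half-spaces containing $b([t,1])$ as rows of the design. It uses the familiar fact that the logistic loss acts as a margin constraint at large scales [14]. The design contains rare, very large rows, and we make no claim that the sample size is moderate. Bolte and Pauwels [1] obtain pathological regularization paths by constructing the convex function, whereas here the likelihood is prescribed and correctly specified.

### 5.3 Extension to Gaussian ensembles

Let $y=X\beta^*+w$, where $X$ has independent standard Gaussian entries and $w$ has i.i.d. entries independent of $X$. Let $\beta^*$ have $k$ nonzero entries, bounded away from zero. We use the scaling of Wainwright [16]:

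$$k\to\infty,\qquad p-k\to\infty,\qquad \frac{n}{2k\log(p-k)}\to\nu\in(0,\infty). \tag{3}$$

**Theorem 4.** *Write $\Lambda=\Lambda(\operatorname{sgn}(\beta^*))$.*

*(a) Fix $\sigma>0$ and $\zeta\in(0,1)$, and put $\nu_+=\pi/(2(1-\zeta)^2)$. There is a $\nu_-<\nu_+$ such that the following holds for every $\nu\in(\nu_-,\nu_+)$ and every sufficiently large fixed $B$. If $w_i\sim(1-\zeta)\mathcal N(0,\sigma^2)+\zeta\mathcal N(0,B^2)$, then the set $\Lambda$ of the Huberized Lasso is disconnected with probability tending to one.*

*(b) For every $M$ and every $\nu\in(1,\pi/2)$, there is a symmetric log-concave noise density whose own penalized likelihood has at least $M$ components in $\Lambda$, with probability tending to one.*

**Intuition.** At small penalties, Huber's loss clips mainly the outliers, and recovery succeeds. At larger penalties, shrinkage inflates all residuals until they are clipped too. The method then sees only signs, of which a fraction $\zeta$ are uninformative, and it needs $\nu>\nu_+$. At still larger penalties, the shrinkage exceeds the outliers. All signs become informative and $\nu>\pi/2$ suffices.

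## 6 Conclusions

Within the classes studied here, exact upper and lower penalty bounds exist for all designs precisely when the method is a rescaled Preconditioned Lasso. A comparison of other likelihoods in the manner of [15] must either restrict the design or work with the whole recovery set. One candidate is $\int_\Lambda d\lambda/\lambda$, which equals $\log(\lambda_u/\lambda_l)$ when $\Lambda$ is an interval.

---

# Supplementary Material

## 1 Proof of Lemma 1

Put $\lambda_i=u^\top g_i$ for $i=1,3$, and $\lambda_2=u^\top g$ for any $g\in-\partial F(t_2u)$. By convexity, $\lambda_1\ge\lambda_2\ge\lambda_3>0$.

Let $X=[u,\,u+\epsilon v]$. For small $\epsilon>0$ we have $0\le(u+\epsilon v)^\top g_i\le\lambda_i$ for $i=1,3$, so $(t_i,0)\in\hat B(\lambda_i)$ by Eq. (2). Since $F$ passes the test, $(t,0)\in\hat B(\lambda_2)$ for some $t>0$.

The number $t_2$ minimizes $t\mapsto F(tu)+\lambda_2t$, so $(t_2,0)\in\hat B(\lambda_2)$ as well. Eq. (2) now gives $g_2\in-\partial F(t_2u)$ with $(u+\epsilon v)^\top g_2\le\lambda_2=u^\top g_2$. □

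## 2 Proofs of Section 4

### 2.1 Proof of Theorem 1

Clearly (a) implies (b). Also (c) implies (a), because the preimage of an interval under a monotone map is an interval. Assume (b).

Replacing $F(\theta)$ by $F(P^{-1}\theta)$ and $X$ by $PX$, we may take $H=I$. Write $g=-\nabla F$ and $y=g(0)$, so that $\bar B$ is the ordinary Lasso with response $y$. If $y=0$, both paths vanish. Assume $y\ne0$.

**The form of the gradient.** Let $\Omega=\{\theta:\theta^\top g(\theta)>0\}$, which is open. For $\theta\in\Omega$ and $t\in[0,1]$, convexity gives $\theta^\top g(t\theta)>0$. Define

$$q(t)=\frac{g(t\theta)}{\theta^\top g(t\theta)}.$$

We claim that

$$q(t_2)\in[q(t_1),q(t_3)]\qquad\text{whenever }0\le t_1<t_2<t_3\le1. \tag{4}$$

By continuity we may assume $t_1>0$. All three points lie in the hyperplane $\theta^\top q=1$, on which every affine function is the restriction of a linear one. If Eq. (4) failed, some $v$ would have $v^\top q(t_2)>0$, $v^\top q(t_1)<0$ and $v^\top q(t_3)<0$. This contradicts Lemma 1.

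By Eq. (4), $q'(0)$ is a nonnegative multiple of $q(1)-q(0)$. Since $g(t\theta)=y-t\theta+o(t)$,

$$q(0)=\frac{y}{\theta^\top y},\qquad q'(0)=\frac{\|\theta\|_2^2\,y-(\theta^\top y)\,\theta}{(\theta^\top y)^2}.$$

If $\theta$ is not parallel to $y$, then $q'(0)\ne0$, and therefore

$$g(\theta)=\gamma y-\alpha\theta\qquad\text{with }\alpha,\gamma>0. \tag{5}$$

These coefficients are unique and continuous in $\theta$.

If $\theta\in\Omega$ is parallel to $y$, it is a positive multiple of $y$. Apply Eq. (5) to $\theta\pm\epsilon e$ with $e\perp y$, $e\neq0$. The numbers $e^\top g(\theta\pm\epsilon e)$ have opposite signs, so $e^\top g(\theta)=0$. Hence $g(\theta)$ is also a positive multiple of $y$.

**Matching the solutions.** Fix $X$ and put $\lambda_0=\|X^\top y\|_\infty$. For $\lambda\ge\lambda_0$ both solution sets are $\{0\}$, and we take $f(\lambda)=\lambda$.

By strict convexity, the fit $\theta(\lambda)=X\hat\beta$ is unique. It is continuous in $\lambda$ because solutions are locally bounded. For $\lambda<\lambda_0$ it lies in $\Omega$, since $\theta^\top g=\lambda\|\hat\beta\|_1>0$. In both problems the solution set consists of the representations of the fit with minimum $\ell_1$ norm. So it suffices to match the fits up to a positive factor.

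*Case 1: some fit with $\lambda<\lambda_0$ is parallel to $y$.* Let $\beta$ be a corresponding solution. Then $g/\lambda$ is a positive multiple of $y$, and Eq. (2) forces $g/\lambda=y/\lambda_0$. Thus $X^\top y/\lambda_0\in\partial\|\beta\|_1$. It follows that the Lasso fit at any $\lambda'<\lambda_0$ is $(1-\lambda'/\lambda_0)y$.

The continuous function $a\mapsto y^\top g(ay)$ starts at $\|y\|_2^2$. Its infimum over $a>0$ is at most zero, because $F$ is bounded below. So for each $\lambda'<\lambda_0$ some $a>0$ has $y^\top g(ay)=\lambda'\|y\|_2^2/\lambda_0$. Then $ay\in\Omega$, so $g(ay)=\lambda'y/\lambda_0$, and $\theta(\lambda')=ay$ by Eq. (2). We take $f$ to be the identity.

*Case 2: no such fit is parallel to $y$.* Evaluate Eq. (5) at $\theta(\lambda)$, and set $f(\lambda)=\lambda/\gamma$ and $\bar\beta=(\alpha/\gamma)\hat\beta$. Then

$$d(\lambda):=\frac{g(\theta(\lambda))}{\lambda}=\frac{y-X\bar\beta}{f(\lambda)}.$$

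By Eq. (2), $\bar\beta\in\bar B(f(\lambda))$. The function $f$ is continuous on $(0,\lambda_0)$, and $f<\lambda_0$ because $\bar\beta\ne0$.

**Monotonicity in Case 2.** Suppose that $f(\lambda_1)=f(\lambda_2)$. Then the two fits lie on one ray and $d(\lambda_1)=d(\lambda_2)$. By Eq. (4), $g$ is a multiple of $d(\lambda_1)$ on the segment between the fits. By continuity, the multiplier takes every value $\lambda$ between $\lambda_1$ and $\lambda_2$. By Eq. (2), the corresponding point is $\theta(\lambda)$, and $d(\lambda)=d(\lambda_1)$.

In the basis formed by $y$ and the direction of the ray, the coefficient of $y$ in $d(\lambda)$ is $1/f(\lambda)$. Hence $f(\lambda)=f(\lambda_1)$. So $f$ is continuous with connected level sets, and is therefore monotone.

It remains to exclude that $f$ is nonincreasing. By Lasso duality, $d(\lambda)$ is the projection of $y/f(\lambda)$ onto $\{d:\|X^\top d\|_\infty\le1\}$. The projections $d,d'$ of $ay,a'y$ satisfy

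$$(a-a')\,y^\top(d-d')\ge\|d-d'\|_2^2.$$

Fix $\lambda_1<\lambda_0$. The point $y/\lambda_0$ is its own projection and differs from $d(\lambda_1)$ by Eq. (5). If $f$ were nonincreasing, we would have

$$y^\top d(\lambda)\ge y^\top d(\lambda_1)>\|y\|_2^2/\lambda_0\qquad\text{for all }\lambda\in(\lambda_1,\lambda_0).$$

This is impossible, since $d(\lambda)\to y/\lambda_0$ as $\lambda\uparrow\lambda_0$. □

### 2.2 Proof of Corollary 1

The Gaussian loss is quadratic, so it has the interval property. For the converse we use Marcinkiewicz's theorem [9]: a nondegenerate distribution whose cumulant generating function is a polynomial is Gaussian. For any other family, the analytic function $\psi$ has $\psi^{(m+1)}(0)\ne0$ for infinitely many $m\ge1$.

Choose $u$ with $u^\top\nabla F(0)<0$ and with the $|u_i|$ distinct and nonzero. If the interval property held, Eq. (4) would place $\nabla F(tu)$ in a fixed two-dimensional subspace for all small $t>0$. Since $n\ge3$, some $v\ne0$ would satisfy

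$$\sum_iv_i\,[\psi'(tu_i)-y_i]=0\qquad\text{for all small }t>0.$$

Then $\sum_iv_iu_i^m=0$ for infinitely many $m$. But the term with the largest $|u_i|$ among those with $v_i\neq0$ dominates as $m\to\infty$, a contradiction. □

### 2.3 Proof of Theorem 2

We use the Blaschke–Kakutani theorem in the form given by James [4]. *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $n\ge3$. Suppose that for every $v\ne0$ there is a hyperplane $H_v$ through the origin such that $\|r+tv\|\ge\|r\|$ for all $r\in H_v$ and $t\in\mathbb R$. Then the norm comes from an inner product.*

Clearly (a) implies (b).

**(c) implies (a).** Let $m(t)=\min\{\rho(y-X\beta):\|\beta\|_1\le t\}$. Let $T$ be the set of $t$ for which this minimum is attained by a vector with norm $t$ and signs $s$. The set $T$ does not depend on $h$. For squared error it is an interval, by the convexity argument following Eq. (2) with multipliers $\lambda\ge0$.

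Now $\lambda\in\Lambda(s)$ if and only if some minimizer of $m(t)+\lambda t$ over $t\ge0$ lies in $T$. If $\lambda_1<\lambda<\lambda_2$, every minimizer for $\lambda$ lies between any minimizers for $\lambda_1$ and $\lambda_2$. So $\Lambda(s)$ is an interval.

**(b) implies (c).** A finite convex function that is constant on a subspace is invariant under translation by it. Restricting to the orthogonal complement of the zero set, we may assume that $n\ge3$ and that $\rho$ vanishes only at $0$. Then $\rho$ is coercive. For $v\ne0$, let

$$Z_v=\{r:\rho(r+tv)\ge\rho(r)\text{ for all }t\}=\{r:\partial\rho(r)\cap v^\perp\ne\emptyset\}.$$

The condition $r\in Z_v$ is preserved under limits of $(r,v)$. For $x\in v^\perp$, the *fibre* $Z_v\cap(x+\mathbb Rv)$ is a nonempty compact segment, possibly a point. The fibre over $0$ is $\{0\}$.

*Step 1: if $r,r'\in Z_v$ and some $g\in\partial\rho(r)\cap v^\perp$ has $g^\top(r'-r)>0$, then $[r,r']\subseteq Z_v$.*

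Apply Lemma 1 with $u=r'-r$, $y=r'+u$, $t_1=1$ and $t_3=2$, once for $v$ and once for $-v$. Each interior point of $[r,r']$ has a subgradient in each closed half-space bounded by $v^\perp$. Subdifferentials are convex, so it has one in $v^\perp$.

*Step 2: for almost every $v$, the set $Z_v$ is a hyperplane through the origin.*

At almost every $r$, the function $\rho$ is differentiable with nonzero gradient, and then $r\in Z_v$ only for a null set of $v$. By Fubini's theorem, $Z_v$ is a null set for almost every $v$. Fix such a $v$, and fix $x_0\in v^\perp\setminus\{0\}$.

If $r$ lies in the fibre over $x$ and $g\in\partial\rho(r)\cap v^\perp$, then $g^\top x=g^\top r\ge\rho(r)$. For $x$ near $x_0$, the value $\rho(r)$ is bounded away from zero, while $r$ and $g$ are bounded. So there is an open ball $U\subset v^\perp$ around $x_0$ such that $g^\top d>0$ for all $x,d\in U$ and all such $g$.

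Consequently, Step 1 applies to any points of the fibres over $x$ and $x'$, provided that $x\in U$ and $x'-x$ is a positive multiple of an element of $U$.

Suppose that the fibre over $x_0$ had length $l>0$. Joining it to the fibre over $x_0+d$ shows that the fibre over $x_0+d/2$ has length at least $l/2$, for every $d\in U$. Then $Z_v$ would have positive measure. So all fibres are points, and $Z_v=\{x+f(x)v:x\in v^\perp\}$ for some function $f$.

By Step 1, $f$ is affine on every segment in $U$ that is parallel to an element of $U$. Choose a basis of $v^\perp$ from $U$. Near $x_0$, the function $f$ is affine in each coordinate separately, so it is a polynomial. The quadratic form of its Hessian vanishes on the open set $U$, so the Hessian is zero.

Thus $f$ is locally affine on $v^\perp\setminus\{0\}$. This set is connected because $n\ge3$, so $f$ is affine on it. Finally, $f$ is linear, because $Z_v$ is closed and its fibre over $0$ is $\{0\}$.

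*Step 3: conclusion.*

Taking limits of hyperplanes, every $Z_v$ contains a hyperplane $H_v$ through the origin. Also $v\notin Z_v$, since $\rho(v)>\rho(0)$. The projection $\Pi_v$ onto $H_v$ along $v$ therefore exists and satisfies $\rho(\Pi_vr)\le\rho(r)$.

Each $\Pi_v$ is then a contraction for the norm with unit ball $\{r:\rho(r)\le1,\ \rho(-r)\le1\}$. By the theorem quoted above, this norm is $\|Pr\|_2$ for some invertible $P$. In that Euclidean structure, a contractive projection is orthogonal. So no orthogonal projection onto a hyperplane increases $\rho$.

Let $r,r'$ have equal norms and make an angle $\omega$ in this structure. A sequence of $m$ such projections, each turning through $\omega/m$ in a plane containing $r$ and $r'$, maps $r$ to $\cos^m(\omega/m)\,r'$. Letting $m\to\infty$ gives $\rho(r')\le\rho(r)$, and equality follows by symmetry. Hence $\rho(r)=h(\|Pr\|_2)$. The function $h$ is strictly increasing, because it is convex, nonnegative and vanishes only at $0$. □

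## 3 Proofs of Section 5

### 3.1 Proof of Theorem 3

Throughout, $\beta$ ranges over the unit $\ell_1$ ball. Fix $0<t_0<\min(\epsilon_0/2,\min J)$. Claim (b) is automatic for $t\le t_0$.

**Separating vectors.** By admissibility and the separation theorem, for each $\tau>0$ there is a $z_\tau$ with $\|z_\tau\|_\infty\le1$ and $z_\tau^\top b(t)\ge\tau$ for all $t\ge\tau$. Necessarily $z_\tau=\operatorname{sgn}(b(\tau))$ on the support of $b(\tau)$.

We first make the separation strict. For small $\kappa>0$, put $\chi(t)=t(1-\kappa+\kappa t)$ and $\tilde b(\chi(t))=(1-\kappa+\kappa t)\,b(t)$. Since $\chi(\tau)\le\tau$ and $\chi'\le2$, for $t\ge\tau$ we have

$$z_\tau^\top\tilde b(\chi(t))\ge\chi(\tau)+\kappa\tau(t-\tau)\ge\chi(\tau)+\tfrac{\kappa}{2}\chi(\tau)\,(\chi(t)-\chi(\tau)).$$

For small $\kappa$, the curve $\tilde b$ is uniformly close to $b$, has the same endpoint, and has the same signs near $J$. Replacing $b$ by $\tilde b$, we may assume that for some $c\in(0,1]$,

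$$z_\tau^\top b(t)\ge\tau+c(t-\tau)\qquad(t_0\le\tau\le t\le1). \tag{6}$$

Choose $h>0$ so that for each $t\in J$, the interval $[t-2h,t+2h]$ lies in $(t_0,1)$ and $\operatorname{sgn}(b)$ is constant on it. Put $\eta=ch/2$. For $\tau$ within $h$ of $J$, multiply the entries of $z_\tau$ off the support of $b(\tau)$ by $1-\eta$. This leaves $z_\tau^\top b(t)$ unchanged for $t\in[\tau,\tau+h]$, and changes it by at most $\eta$ for larger $t$. So Eq. (6) still holds after we halve $c$, keeping $\eta$ fixed.

**Constraints.** Choose the following in order.

- Take $\epsilon>0$ with $3p\epsilon\le\min(t_0,ch/2)$, and with $3\epsilon<|b_i(t)|$ whenever $t\in J$ and $b_i(t)\ne0$.
- Take $\omega>0$ such that $|t-\tau|\le\omega$ implies $\|b(t)-b(\tau)\|_\infty\le\epsilon/2$.
- Put $\delta=\min(c\omega/2,\,ch/4,\,\eta/2)$.
- Take a finite grid from $t_0$ to $1$ with spacing at most $\min(\omega,\delta\epsilon/2)$.

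For each grid time $\tau$, coordinate $j$ and choice of sign, define the *constraint*

$$\ell(\beta)=z_\tau^\top\beta-\tau+\delta\,[\epsilon\pm(\beta_j-b_j(\tau))]=a^\top\beta-d.$$

Here $a=z_\tau\pm\delta e_j$ and $d\ge\tau(1-2\delta)>0$. Say that $\beta$ *satisfies* the constraint if $\ell(\beta)\ge\delta\epsilon/2$, and *violates* it if $\ell(\beta)\le-\delta\epsilon$. Writing $t=\|\beta\|_1$, we have four facts.

(A) The point $b(t)$ satisfies all constraints with $\tau\le t$. If $t-\tau\le\omega$, this follows from Eq. (6) and the choice of $\omega$. Otherwise $\ell(b(t))\ge c\omega+\delta\epsilon-2\delta\ge\delta\epsilon$.

(B) If $\|\beta-b(t)\|_\infty\le3\epsilon$, then $\beta$ satisfies all constraints with $\tau\le t-h$. Indeed, $\ell(\beta)\ge ch-3p\epsilon+\delta\epsilon-2\delta\ge\delta\epsilon$.

(C) If $t\ge t_0$ and $\|\beta-b(t)\|_\infty\ge3\epsilon$, then $\beta$ violates a constraint with $\tau\le t$. Take the last grid time $\tau\le t$. A suitable coordinate and sign give $\ell(\beta)\le\delta\epsilon/2+\delta(\epsilon-5\epsilon/2)=-\delta\epsilon$.

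(D) If $t\in J$, then $\beta$ violates a constraint with $t\le\tau\le t+h$. Take a grid time in $[t+2\delta\epsilon,\,t+3\delta\epsilon]$ and the sign that makes $\pm(\beta_j-b_j(\tau))\le0$.

**Rows.** Represent a constraint by $e^{Kd}$ copies of the row $Ka$, where $K$ is large and $e^{Kd}$ is an integer. Let $\pi_K=1/(1+e^{Ka^\top\beta^*})$. The expected logistic loss of these rows is

$$E(\beta)=e^{Kd}\left[\log(1+e^{-Ka^\top\beta})+\pi_KKa^\top\beta\right].$$

Its gradient is $-W(\beta)\,a$, where

$$W(\beta)=Ke^{Kd}\left[\frac1{1+e^{Ka^\top\beta}}-\pi_K\right].$$

By (A) with $t=1$, we have $e^{Kd}\pi_K\le e^{-K\delta\epsilon/2}$. We also have $d>0$ and

$$\tfrac12\min(1,e^{-x})\le\frac1{1+e^x}\le\log(1+e^{-x})\le e^{-x}.$$

Hence, uniformly as $K\to\infty$, the negative parts of $E$ and $W$ tend to zero. Both functions tend to zero where the constraint is satisfied, and to infinity where it is violated.

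Number the constraints $r=1,\dots,R$ so that $\tau_1\ge\dots\ge\tau_R$, and put $M_r=\sum_{q<r}\sup_\beta(|E_q|+|W_q|)$. Choose $K_1,K_2,\dots$ in turn so that $E_r$ and $W_r$ are both

- at least $-1/R$ everywhere,
- at most $1/R$ where constraint $r$ is satisfied,
- at least $10(1+M_r)/\eta$ where it is violated.

Let $L=\sum_rE_r$.

**Points far from the curve.** Suppose that $t\ge t_0$ and $\|\beta-b(t)\|_\infty\ge3\epsilon$. Take $r$ from (C). Then $L(\beta)\ge10(1+M_r)-1$. By (A), $b(t)$ satisfies every constraint $q\ge r$, so $L(b(t))\le M_r+1$. Therefore

$$L(\beta)\ge L(b(t))+8. \tag{7}$$

**Points near the curve.** Suppose that $t\in J$ and $\|\beta-b(t)\|_\infty\le3\epsilon$. Let $s=\operatorname{sgn}(b(t))$, and let $v=s_ie_i\pm e_j$ with $s_i\ne0$ and $s_j=0$. We always have $|v^\top a_q|\le3$. If $|\tau_q-t|\le h$, then $v^\top a_q\ge\eta-\delta\ge\eta/2$.

Take $r$ from (D) and consider $-v^\top\nabla L=\sum_qW_q\,v^\top a_q$. Term $r$ is at least $5(1+M_r)$. The terms $q<r$ sum to at least $-3M_r$. For $q>r$, either $|\tau_q-t|\le h$, or (B) gives $|W_q|\le1/R$. In both cases the term is at least $-3/R$. Therefore

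$$-s_i\,\partial_iL(\beta)\ge|\partial_jL(\beta)|+2. \tag{8}$$

**Orthogonality and sampling.** Let $A$ be the Gram matrix of all rows so far. Choose $\mu>\|A\|_2$ and write $\mu I-A=\sum_{j=1}^pv_jv_j^\top$. Repeat the existing rows $Q$ times and append the $p$ rows $\sqrt Q\,v_j$. The resulting design has $X^\top X=Q\mu I$.

Let $\hat L$ be the empirical loss after $N$ repetitions, divided by $NQ$. The logistic loss is 1-Lipschitz in the linear predictor, so the appended rows change $\nabla\mathbb E\hat L$ by $O(Q^{-1/2})$. Also, $\hat L-\mathbb E\hat L$ is a linear function whose slope tends to zero in probability. Fixing $Q$ large, we get $\sup_\beta\|\nabla\hat L-\nabla L\|_\infty\le1/2$ with probability tending to one. On this event, Eqs. (7) and (8) hold for $\hat L$ with margins $7$ and $1$.

A solution $\hat\beta$ minimizes $\hat L$ among vectors of its own norm. So for $t\in[t_0,1]$, Eq. (7) gives $\|\hat\beta-b(t)\|_\infty<3\epsilon$, which proves (b). If $t\in J$, then $\hat\beta$ has the correct signs on the support of $b(t)$, by the choice of $\epsilon$. Eqs. (2) and (8) then force all other coordinates to vanish, which proves (c).

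Finally, $X$ has full column rank, so the path is unique and continuous, and it starts at zero. For a fixed penalty applied to $\hat L$, the solution converges in probability to that for $\mathbb E\hat L$. As the penalty tends to zero, the latter tends to $\beta^*$, the unique minimizer of $\mathbb E\hat L$. Since $\|\beta^*\|_1=1$, claim (a) follows. □

### 3.2 A threshold for Gaussian designs

The next lemma adapts the primal-dual argument of Wainwright [16]. Let $F(\theta)=\sum_i\rho_0(y_i-\theta_i)$, where $\phi=\rho_0'$ is bounded, Lipschitz, nondecreasing and nonconstant. For $Z\sim\mathcal N(0,1)$ independent of $w_1$, define

$$m(\tau)=\mathbb E[Z\phi(w_1+\tau Z)],\qquad V(\tau)=\frac{\mathbb E[\phi(w_1+\tau Z)^2]}{m(\tau)^2}.$$

**Lemma 2.** *The function $m$ is strictly increasing on $[0,\infty)$, with $m(0)=0$. Fix $\tau>0$ and let $\lambda=n\,m(\tau)/\sqrt k$. Under Eq. (3), $\mathbb P(\lambda\in\Lambda)$ tends to one if $V(\tau)<\nu$, and to zero if $V(\tau)>\nu$.*

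*Proof.* For $\tau'>\tau\ge0$, the quantity $z[\phi(w+\tau'z)-\phi(w+\tau z)]$ is nonnegative. If it vanished for all $z$ at some $w$, iteration and continuity would make $\phi$ constant. This proves the first claim.

Let $S$ be the support of $\beta^*$, let $x_i^\top$ be the rows of $X_S$, and put $e=\operatorname{sgn}(\beta^*_S)/\sqrt k$. By Eq. (2), any solution with the correct signed support has $\beta_S=\beta_S^*-\Delta$, where $\Delta$ minimizes the convex function

$$Q_n(\Delta)=\frac1n\sum_i\left[\rho_0(w_i+x_i^\top\Delta)-\rho_0(w_i)\right]-m(\tau)\,e^\top\Delta.$$

Its mean is $G(\|\Delta\|_2)-m(\tau)e^\top\Delta$ with $G'=m$, which is uniquely minimized at $\tau e$. This mean depends only on $\|\Delta\|_2$ and $e^\top\Delta$. So on any sphere of fixed radius around $\tau e$, it exceeds its minimum by a positive amount independent of $k$.

Symmetrization and the contraction inequality [7, Theorem 4.12], applied to the $\|\phi\|_\infty$-Lipschitz function $\rho_0$, give

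$$\mathbb E\sup_{\|\Delta\|_2\le\tau+1}|Q_n(\Delta)-\mathbb EQ_n(\Delta)|\le4\|\phi\|_\infty(\tau+1)\sqrt{k/n}\to0.$$

By convexity, minimizers $\hat\Delta$ exist with probability tending to one, and $\|\hat\Delta-\tau e\|_2=o_P(1)$ uniformly over them. Since $k\to\infty$, we get $\|\hat\Delta\|_\infty=o_P(1)$, so the signs on $S$ are correct.

Let $g=\phi(w+X_S\hat\Delta)$, entrywise. This vector is the same for all minimizers, because a differentiable convex function has constant gradient on any segment where it is affine. So, with probability tending to one, $\lambda\in\Lambda$ if and only if $\max_{j\notin S}|X_j^\top g|\le\lambda$.

Since $\phi$ is Lipschitz and $\|X_S\|_2=O_P(\sqrt n)$, the law of large numbers gives $\|g\|_2^2/n\to\mathbb E[\phi(w_1+\tau Z)^2]$ in probability. Given $X_S$ and $w$, the variables $X_j^\top g$ for $j\notin S$ are independent $\mathcal N(0,\|g\|_2^2)$. Hence

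$$\frac{\max_{j\notin S}|X_j^\top g|^2}{\lambda^2}=(1+o_P(1))\,\frac{2k\log(p-k)\,\|g\|_2^2}{n^2m(\tau)^2}\ \xrightarrow{P}\ \frac{V(\tau)}{\nu}.\qquad\square$$

### 3.3 Proof of Theorem 4

By Lemma 2, it suffices to find increasing values of $\tau$ at which $V$ is alternately below and above $\nu$.

**Part (a).** First let $w_1\sim\mathcal N(0,\sigma^2)$ and put $v^2=\sigma^2+\tau^2$. We use Gaussian integration by parts and expand the normal density at zero. As $\tau\to\infty$,

$$\mathbb E[Z\phi_H(w_1+\tau Z)]=\tau\,\mathbb P(|Z|\le1/v)=\sqrt{2/\pi}+O(\tau^{-2}),$$

$$\mathbb E[\phi_H(w_1+\tau Z)^2]=1-\mathbb E(1-v^2Z^2)_+=1-\frac{4}{3\sqrt{2\pi}\,\tau}+O(\tau^{-3}).$$

If instead $\tau$ is fixed and the noise variance tends to infinity, these two expectations tend to $0$ and $1$.

Write $V_B$ for the function $V$ of the mixture. It follows that $V_B$ converges pointwise as $B\to\infty$ to a function satisfying

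$$V_\infty(\tau)=\nu_+\left(1-\frac{4(1-\zeta)}{3\sqrt{2\pi}\,\tau}+O(\tau^{-2})\right).$$

So $\nu_-=\max(\pi/2,\inf_\tau V_\infty(\tau))$ is less than $\nu_+$.

For $\nu\in(\nu_-,\nu_+)$, choose $\tau_1<\tau_2$ with $V_\infty(\tau_1)<\nu<V_\infty(\tau_2)$. The same inequalities hold for $V_B$ when $B$ is large. For each such $B$, the expansions above apply to both mixture components and give $V_B(\tau)\to\pi/2$ as $\tau\to\infty$. So some $\tau_3>\tau_2$ has $V_B(\tau_3)<\nu$.

**Part (b).** For $R\ge2$, let

$$\phi(x)=\sum_{j=0}^MR^{2j}\phi_H(x/R^{4j}),\qquad\rho_0(x)=\int_0^x\phi(u)\,du,$$

and give the noise the density proportional to $e^{-\rho_0}$. Since $|x|-\frac12\le\rho_0(x)\le x^2$, its second moment is bounded uniformly in $R$.

Term $j$ of $\phi(x)$ is at most $\min(R^{2j},R^{-2j}|x|)$ in absolute value. Fix $l\in\{1,\dots,M\}$ and let $R\to\infty$. In each of the following limits, this bound shows that only term $l$ contributes:

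$$R^{1-2l}\,\phi(w_1+R^{4l-1}Z)\to Z,\qquad R^{-2l}\,\phi(w_1+R^{4l+1}Z)\to\operatorname{sgn}(Z)\qquad\text{in }L^2.$$

Therefore $V(R^{4l-1})\to1$ and $V(R^{4l+1})\to\pi/2$. For large $R$ we obtain $V(R^{4l-1})<\nu<V(R^{4l+1})$ for $l=1,\dots,M$, which gives at least $M$ components. □
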